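# An Exact $L_1$ Phase Transition for the Incoherent Oversampled DCT, Strictly Worse than the Gaussian One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L_1$ minimization with the oversampled discrete cosine transform (DCT), a standard test matrix in sparse recovery, in its incoherent setting $F\in\{1,2\}$. The signal has independent Bernoulli support and random signs. The number of measurements and the sparsity are both proportional to the dimension. We prove that exact recovery has a sharp threshold, and we give a variational formula for it in terms of weighted leverage scores. At every sparsity level, this threshold is strictly larger than the Donoho–Tanner threshold. Gaussian universality therefore fails for a matrix with independent, isotropic, bounded rows and vanishing coherence. In the same model we bound the relative $L_1$ error beyond the threshold and find, for all but countably many sampling ratios, the exact exponent at which it decays with the dynamic range.

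## I. Introduction

Sparsity makes it possible to recover a signal $\mathbf x\in\mathbb R^n$ from $m<n$ linear measurements. Since counting nonzero entries leads to an intractable problem, one usually solves *basis pursuit* (BP) [1], [2],
$$\min_{\mathbf y}\|\mathbf y\|_1\quad\text{s.t.}\quad A\mathbf y=A\mathbf x.\tag{1}$$
Nonconvex alternatives such as $L_1/L_2$ [3], [4] are routinely compared with BP on the *oversampled DCT*, a real version of the matrices in [5]. Its entries are $m^{-1/2}\cos(2\pi\nu_ij/F)$, where the $\nu_i$ are independent and uniform on $[0,1]$. The parameter $F$ controls the coherence.

Wang, Yan, Rahimi and Lou [4] measured how BP on this matrix responds to sparsity, coherence and dynamic range. The incoherent matrix $F=1$ performed worst, and a larger dynamic range reduced the error. They asked for a theoretical explanation. For $F=1$, sufficient conditions with logarithmic factors follow from the theory of random trigonometric sampling [6], but these do not locate the transition.

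The natural prediction is the Donoho–Tanner threshold [7]. If a fraction $\rho$ of the entries is nonzero, a Gaussian matrix needs $m/n$ to exceed
$$\delta_{\rm DT}(\rho)=\min_{a\ge0}\left\{\rho(1+a^2)+(1-\rho)\,\mathbb E(|g|-a)_+^2\right\},\qquad g\sim\mathcal N(0,1).\tag{2}$$
The same threshold has been observed for many structured matrices [8]. It was recently proved for random rows of the orthogonal DCT [9]. We show that the prediction is wrong for the oversampled DCT, and we find the correct threshold.

Throughout the paper $F\in\{1,2\}$. In both cases, after scaling, the rows of $A$ are independent copies of
$$\mathbf a(\theta)=\sqrt2\,(\cos\theta,\dots,\cos n\theta),\qquad\theta\ \text{uniform on }[0,\pi].$$
We take $m=\lfloor\delta n\rfloor$ with $\delta\in(0,1)$ fixed, so the coherence is $O(\sqrt{\log n/n})$ with high probability. The signs $\sigma_j=\operatorname{sign}x_j$ are independent of each other and of $A$, with $\mathbb P(\sigma_j=1)=\mathbb P(\sigma_j=-1)=\rho/2$ and $\rho\in(0,1)$ fixed. No minimum separation is imposed. "With high probability" refers to $n\to\infty$.

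For this model, the paper makes three contributions:

1. We prove a sharp threshold $\delta^*(\rho)$ for exact recovery and give a variational formula for it.
2. We prove $\delta^*(\rho)>\delta_{\rm DT}(\rho)$ for every $\rho$. The cause is that the leverage scores of $A$ are uneven.
3. We determine how the error beyond the threshold scales with the dynamic range.

Section II defines the threshold and states the first two results. Section III relates them to earlier work, and Section IV proves them. Section V treats the dynamic range, and Section VI concludes.

## II. The recovery threshold

### A. Leverage Profiles

Let $M=A^TA/n$. A *profile* is a Lipschitz function $f$ on $[0,1]$, which we identify with the matrix $\operatorname{diag}(f(j/n))$. A *weight* is a strictly positive profile. For a weight $w$, let $M_w=\sqrt w\,M\sqrt w$, and let $P_w$ be the orthogonal projection onto the row space of $A\sqrt w$. The diagonal entries of $P_w$ are the weighted leverage scores. Integrals without a differential are over $t\in[0,1]$.

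For a *word* $W=f_0Mf_1\cdots Mf_d$, extend each profile $f_a$ evenly to $[-1,1]$ and by zero elsewhere, and set
$$\omega_W(t)=\sum_\pi\delta^{|\pi|}2^{|\pi|-d}\int\prod_{a=0}^df_a(t+l_1+\dots+l_a)\,dl.\tag{3}$$
Here $\pi$ runs over the partitions of $\{1,\dots,d\}$. The integral is over those $l\in\mathbb R^d$ whose sum over each block is zero, and $dl$ is Lebesgue measure in the coordinates that remain after deleting one from each block.

**Proposition 1.** *For every weight $w$ and $t\in[0,1]$, the numbers $\omega_{M_w^d}(t)$, $d\ge0$, are the moments of a unique probability measure $\mu_{w,t}$ on $[0,\infty)$. Put*
$$\ell_w(t)=\mu_{w,t}\big((0,\infty)\big),\qquad b_w=w\,\frac{1-\ell_w}{\ell_w}.$$

*(a) The function $t\mapsto(P_w)_{\lceil tn\rceil,\lceil tn\rceil}$ converges to $\ell_w$ in $L^2$, in probability. Hence $\int\ell_w=\delta$, and $\ell_w$ is nondecreasing in $\delta$.*

*(b) The map $w\mapsto b_w$ is concave, and $b_w\le\delta^{-1}\int w$. If superscripts denote the sampling ratio, then for $0\le s\le1$ and $\delta<\delta+\varepsilon<1$,*
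$$b_w^{\delta+\varepsilon}\le(1-s)^2b_w^\delta+\frac{s^2}{\varepsilon}\int w.\tag{4}$$

Inequalities between functions of $t$ hold almost everywhere. The next result is the source of the non-Gaussian behavior. Both propositions are proved in the Appendix.

**Proposition 2.** *For every $\delta\in(0,1)$, the unweighted leverage profile $\ell_1$ is not almost everywhere constant.*

### B. A Scalar Problem

Let $\sigma$ have the law of $\sigma_1$, and let $g$ be an independent standard Gaussian variable. Call a random variable $q$ *admissible* if $|q|\le1$ and $q=\sigma$ whenever $\sigma\ne0$. For $0\le v\le\bar v:=2(1-\rho)^2/\pi$, define
$$Q_\rho(v)=\min\{\mathbb Eq^2:\ q\text{ admissible},\ \mathbb E[qg]=\sqrt v\},\qquad U_\rho(v)=Q_\rho(v)-v.$$
Thus $U_\rho(v)$ is the least value of $\mathbb E(q-\sqrt v\,g)^2$ under these constraints.

A Lagrange multiplier shows that on $\{\sigma=0\}$ the minimizer is $g/a$ clipped to $[-1,1]$, where
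$$\sqrt v=\frac{(1-\rho)\mathbb P(|g|<a)}a,\qquad Q_\rho'(v)=\frac1{(1-\rho)\mathbb P(|g|<a)}.$$
So $U_\rho$ is strictly convex, $\rho\le U_\rho\le1$, and $U_\rho(v)$ is jointly continuous in $(\rho,v)$.

The ratio $U_\rho/Q_\rho$ has a unique minimizer $v^*$, determined by $vQ_\rho'(v)=Q_\rho(v)$. This equation reads $\rho a=(1-\rho)\mathbb E(|g|-a)_+$, which is also the optimality condition in (2). Therefore
$$\frac{U_\rho(v^*)}{Q_\rho(v^*)}=\rho+(1-\rho)\mathbb P(|g|>a)=\delta_{\rm DT}(\rho).\tag{5}$$

For $\ell\in(0,1]$, define
$$G_\rho(\ell)=\max_{0\le v\le\bar v}\Big\{v-\frac{1-\ell}{\ell}U_\rho(v)\Big\}.$$
For $\ell<1$, differentiation gives the explicit form
$$G_\rho(\ell)=\frac{1-\ell}\ell\Big[(1-\rho)\,\mathbb E\Big(\frac{|g|}a-1\Big)_+-\rho\Big],\qquad\mathbb P(|g|>a)=\frac{(\ell-\rho)_+}{1-\rho}.$$
This function increases in $\ell$, decreases in $\rho$, and vanishes at $\ell=\delta_{\rm DT}(\rho)$.

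### C. Main Results

Our recovery criterion is
$$\boxed{\ \int_0^1w(t)\,G_\rho\big(\ell_w(t)\big)\,dt\ge0\quad\text{for every weight }w.\ }\tag{6}$$
It is monotone in $\delta$. Let $\delta^*(\rho)$ be the infimum of the $\delta\in(0,1)$ that satisfy (6), with $\delta^*(\rho)=1$ if there is none.

Let $S$ be the support of $\boldsymbol\sigma$. At any $\mathbf x$ with sign pattern $\boldsymbol\sigma$, the directional derivative of the $L_1$ norm is
$$J_{\boldsymbol\sigma}(\mathbf h)=\langle\boldsymbol\sigma,\mathbf h\rangle+\|\mathbf h_{S^c}\|_1.$$

**Theorem 1** (Sharp threshold). *Let $F\in\{1,2\}$ and $m=\lfloor\delta n\rfloor$, and let $\boldsymbol\sigma$ have independent symmetric entries of density $\rho$, where $\delta,\rho\in(0,1)$.*

*(a) If $\delta>\delta^*(\rho)$, then with high probability every $\mathbf x$ with sign pattern $\boldsymbol\sigma$ is the unique solution of (1). More precisely, for each $\varepsilon>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\varepsilon$,*
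$$J_{\boldsymbol\sigma}(\mathbf h)\ge c\|\mathbf h\|_1\quad\text{for all }\mathbf h\in\ker A.\tag{7}$$

*(b) If $\delta<\delta^*(\rho)$, there is $c>0$ such that, with high probability, some $\mathbf h\in\ker A$ has $\|\mathbf h\|_2^2=n$ and $J_{\boldsymbol\sigma}(\mathbf h)\le-cn$. In particular, no $\mathbf x$ with sign pattern $\boldsymbol\sigma$ solves (1).*

**Theorem 2** (Failure of universality). *In the same model, for every $\rho\in(0,1)$,*
$$\delta_{\rm DT}(\rho)<\delta^*(\rho)\le\frac{\delta_{\rm DT}(\rho)}{1-\delta_{\rm DT}(\rho)}.$$

## III. Connections to previous works

### A. Universality

The threshold (2) is known for broad classes of matrices with independent entries [10], [11]. Spectral universality for regularized regression with structured matrices was established in [12].

The closest result is by Chen, Zhang, Ji, Dong and Liu [9]. They prove that the threshold is (2) whenever the columns of $P_1-(m/n)I$ have $L_4$ norm $O(n^{-1/4})$. That condition forces asymptotically equal leverage scores, so Proposition 2 places the oversampled DCT outside their theorem. Combining [9] with Theorem 2 shows that distinct random frequencies on the DCT grid are strictly better for BP than independent continuous frequencies.

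### B. Random Vandermonde Matrices

Formula (3) is a weighted, position-dependent version of the moment formulas of Ryan and Debbah [13]. The extreme singular values of such matrices were studied in [14]. We need the diagonal of the row-space projection, and we obtain information about it from the expected log-determinant.

### C. Proof Techniques

Our limit space uses expansions over trees and cactus graphs. These ideas come from traffic probability [15] and from the analysis of first-order methods [16]–[18], where conditionally Gaussian limits also appear. Separating a Gaussian part from an orthogonal remainder is the principle behind orthogonal approximate message passing [19].

To pass from approximate to exact recovery, we use an iteration in the style of [20], [21]. We then thin the support at random, an idea taken from [9].

## IV. Recovery analysis

Let $V$ be the row space of $A$, and let
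$$K_{\boldsymbol\sigma}=\{\mathbf q:\ \mathbf q_S=\boldsymbol\sigma_S,\ \|\mathbf q\|_\infty\le1\}.$$
Then $J_{\boldsymbol\sigma}$ is the support function of $K_{\boldsymbol\sigma}$. The analysis rests on four lemmas, which are proved in the Appendix. The first replaces $\mathbb R^n$ by a space of random variables that describe a typical coordinate.

**Lemma 1** (Limit space). *Fix $\delta$ and $\rho$. There is a probability space carrying a uniform $t\in[0,1]$, an independent copy $\sigma$ of $\sigma_1$, and a measure-preserving involution that fixes $t$ and reverses $\sigma$. The space $H$ of odd $L^2$ functions has the following properties.*

*(a) There is an orthogonal decomposition $H=\mathcal N\oplus\mathcal G$. Both parts are stable under multiplication by bounded functions of $t$. Given $t$, every element of $\mathcal G$ is a centered Gaussian variable independent of $\sigma$.*

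*(b) There is a closed subspace $\mathcal V\subset H$ such that, for every weight $w$, the orthogonal projection $\mathcal P_w$ onto $\sqrt w\,\mathcal V$ satisfies*
$$\langle u,\mathcal P_wu\rangle=\mathbb E[\ell_w(t)u^2]\qquad(u\in\mathcal N).$$

*(c) If $\mathcal V$ contains an admissible element, then $\operatorname{dist}(K_{\boldsymbol\sigma},V)/\sqrt n\to0$ in probability. Otherwise this ratio exceeds a positive constant with high probability.*

The admissible elements of $H$ form a weakly compact convex set with support function
$$J(h)=\mathbb E[\sigma h+(1-\sigma^2)|h|].$$
By separation,
$$\mathcal V\text{ has no admissible element}\iff J(h)<0\text{ for some }h\in\mathcal V^\perp.\tag{8}$$

For $q=u+z$ with $u\in\mathcal N$ and $z\in\mathcal G$, write $U_q(t)=\mathbb E[u^2\mid t]$ and $v_q(t)=\mathbb E[z^2\mid t]$.

**Lemma 2** (Energy inequalities). *For $q\in\mathcal V$, $h\in\mathcal V^\perp$ and every weight $w$,*
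$$\int wv_q\ge\int b_wU_q,\qquad\int\frac{v_h}w\ge\int\frac{U_h}{b_w},$$
*with the convention $0/0=0$.*

**Lemma 3** (One variance for all weights). *If (6) holds at $(\delta,\rho)$, there is a measurable $v:[0,1]\to[0,\bar v]$ such that*
$$\int wv\ge\int b_w\,U_\rho(v)\quad\text{for every weight }w.\tag{9}$$
*Moreover, for each $\delta'\in(\delta,1)$ there is $\rho'>\rho$ such that (9) has a solution at $(\delta',\rho')$.*

**Lemma 4** (Exactness). *Suppose that $\operatorname{dist}(K_{\boldsymbol\sigma},V)/\sqrt n\to0$ in probability at the parameters $(\delta',\rho')$. Then the conclusion of Theorem 1(a) holds whenever $\delta>\delta'$ and $\rho<\rho'$.*

*Proof of Theorem 1.* We start with (b). Suppose that $q\in\mathcal V$ is admissible. Given $t$, its Gaussian part is $\sqrt{v_q}\,g$ with $g$ independent of $\sigma$, and $\mathbb E[qg\mid t]=\sqrt{v_q}$. Here and below, $g$ is an independent Gaussian variable wherever the variance is zero. Hence $v_q\le\bar v$ and $U_q\ge U_\rho(v_q)$. Lemma 2 gives, for every weight,
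$$\int wG_\rho(\ell_w)\ge\int(wv_q-b_wU_q)\ge0.$$
This is impossible when $\delta<\delta^*(\rho)$. By Lemma 1(c), $\operatorname{dist}(K_{\boldsymbol\sigma},V)\ge c\sqrt n$ with high probability. Part (b) now follows from the duality
$$\min\{J_{\boldsymbol\sigma}(\mathbf h):\ \mathbf h\in\ker A,\ \|\mathbf h\|_2\le1\}=-\operatorname{dist}(K_{\boldsymbol\sigma},V).$$

For (a), choose $\delta'\in(\delta^*(\rho),\delta)$. Lemma 3, applied at a ratio between $\delta^*(\rho)$ and $\delta'$, gives $\rho'>\rho$ and a solution $v$ of (9) at $(\delta',\rho')$. We work in the limit space for these parameters and write $U=U_{\rho'}(v)$.

Take any $h\in\mathcal V^\perp$. Adding (9) to the second inequality of Lemma 2 gives
$$\int\Big(wv+\frac{v_h}w\Big)\ge\int\Big(b_wU+\frac{U_h}{b_w}\Big)\ge2\int\sqrt{UU_h}.$$
The infimum of the left side over weights is $2\int\sqrt{vv_h}$. To see this, truncate $\sqrt{v_h/v}$ to $[1/k,k]$, approximate the result by weights, and let $k\to\infty$. Therefore $\int\sqrt{vv_h}\ge\int\sqrt{UU_h}$.

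Write $h=u+\sqrt{v_h}\,g$ with $u\in\mathcal N$. Given $t$, let $q$ be the minimizer that defines $Q_{\rho'}(v(t))$, evaluated at $(\sigma,g)$. Given $t$, both $u$ and $q-\sqrt v\,g$ are orthogonal to $g$. Since $q$ is admissible,
$$J(h)\ge\mathbb E[qh]\ge\int\sqrt{vv_h}-\int\sqrt{UU_h}\ge0.$$
By (8), $\mathcal V$ contains an admissible element. Lemma 1(c) and Lemma 4 complete the proof. ∎

*Proof of Theorem 2.* By Proposition 1(b),
$$\int wG_\rho(\ell_w)\ge\big(v^*-U_\rho(v^*)/\delta\big)\int w.$$
By (5), $U_\rho(v^*)/v^*=\delta_{\rm DT}/(1-\delta_{\rm DT})$, which gives the upper bound.

For the lower bound, suppose that (6) holds at $\delta$. Take $v$ from Lemma 3, and write $U=U_\rho(v)$ and $Q=Q_\rho(v)$. By (9), Cauchy–Schwarz and $\int\ell_w=\delta$,
$$\int wQ\ge\int\frac{wU}{\ell_w}\ge\frac1\delta\Big(\int\sqrt{wU}\Big)^2.\tag{10}$$
Since $\rho\le Q\le1$, we may let $w$ tend to $1/Q$ in the two outer expressions. With (5), this gives
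$$\delta\ge\Big(\int\sqrt{U/Q}\Big)^2\ge\delta_{\rm DT}(\rho).$$
If $\delta=\delta_{\rm DT}(\rho)$, then $v=v^*$ almost everywhere. The first inequality in (10), with $w=1$, then gives $\int1/\ell_1\le1/\delta$. By strict convexity $\ell_1$ is constant, contradicting Proposition 2. So (6) implies $\delta>\delta_{\rm DT}(\rho)$.

Finally, Proposition 1 shows that $\ell_w$ is $L^1$-continuous in $\delta$ and bounded away from zero, locally uniformly in $\delta$. Hence (6) is a closed condition on $\delta\in(0,1)$. Either $\delta^*(\rho)=1$ or (6) holds at $\delta^*(\rho)$, and both cases give the strict inequality. ∎

**Remark 1.** Theorem 2 implies $\delta^*(\rho)/\delta_{\rm DT}(\rho)\to1$ as $\rho\to0$. The discrepancy is therefore small at low sampling ratios, such as $m/n=1/16$ in [4].

## V. Discussions

Exact recovery by BP depends only on the signs, so the dynamic range cannot change $\delta^*$. It does change the size of the error. Following the simulations in [4], let
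$$x_j=\sigma_j10^{D\xi_j},$$
where the $\xi_j$ are uniform on $[0,1]$ and independent of each other and of $(A,\boldsymbol\sigma)$. For any solution $\hat{\mathbf x}$ of (1), put $\mathcal E=\|\hat{\mathbf x}-\mathbf x\|_1/\|\mathbf x\|_1$.

**Theorem 3** (Dynamic range). *In the model of Theorem 1, fix $D\ge1$ and $p\in(0,1]$.*

*(a) If $\delta^*(p\rho)<\delta$, then for each $\varepsilon>0$ there is $C$, independent of $D$, such that $\mathcal E\le CD\,10^{-pD}$ with probability at least $1-\varepsilon$ for large $n$.*

*(b) If $\delta^*(p\rho)>\delta$, there is $c>0$, independent of $D$, such that $\mathcal E\ge cD\,10^{-pD}$ with high probability.*

*Let $\rho^*=\sup\{r:\delta^*(r)<\delta\}$. For every $\delta$ outside a countable set and every $\rho\in(\rho^*,1)$,*
$$-\frac1D\log_{10}\mathcal E\longrightarrow\frac{\rho^*}\rho$$
*in probability, as $n\to\infty$ and then $D\to\infty$.*

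*Proof.* Let $R=10^{D(1-p)}$, and let $\boldsymbol\tau$ be the sign pattern of the entries larger than $R$ in magnitude. It has independent symmetric entries of density $p\rho$. Also $\|\mathbf x\|_1/n\to\rho(10^D-1)/(D\ln10)$ in probability. A coordinatewise comparison gives, for every $\mathbf h$,
$$J_{\boldsymbol\tau}(\mathbf h)-2nR\le\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1\le J_{\boldsymbol\tau}(\mathbf h)+\frac2R\|\mathbf h\|_2^2.$$

In case (a), the left inequality and (7) give $\|\hat{\mathbf x}-\mathbf x\|_1\le2nR/c$.

In case (b), apply the right inequality to $cR/4$ times the vector of Theorem 1(b). This gives
$$\|\hat{\mathbf x}-\mathbf x\|_1\ge\|\mathbf x\|_1-\|\hat{\mathbf x}\|_1\ge c^2nR/8.$$

The function $\delta^*$ is nondecreasing, and $\rho^*>0$ by Theorem 2. Exclude the countably many values that $\delta^*$ takes on a whole interval. Then (a) applies for $p<\rho^*/\rho$, and (b) applies for $p>\rho^*/\rho$. ∎

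Asymptotically, then, BP resolves the signal down to the size of its $\rho^*n$-th largest entry. With constants ignored, a success tolerance of $10^{-3}$ should be insensitive to $D$ for $D\le3$ and should admit denser signals for $D>3$. This agrees qualitatively with Table I of [4], which uses the $L_2$ error and separated supports. A different effect of the dynamic range, on local optimality for $L_1/L_2$, is studied in [22].

## VI. Conclusions and future works

For the oversampled DCT with $F\in\{1,2\}$ and independent symmetric signs, we found the exact recovery threshold of BP and proved that it is strictly worse than the Gaussian one. We also determined how the error scales with the dynamic range. Our proofs do not cover the coherent case $F>2$, and we have not evaluated (6) in closed form. Both are natural next steps.

## Appendix

We write $X=\tilde O(n^\alpha)$ if, for all $\varepsilon,k>0$, the bound $|X|\le n^{\alpha+\varepsilon}$ holds outside an event for $A$ of probability $O(n^{-k})$. Let $\mathcal A$ be the algebra spanned by the words, and extend $\omega_W$ linearly.

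### A. Proof of Proposition 1

*Step 1: entries of words.* We claim that for $W\in\mathcal A$ the function $\omega_W$ is Lipschitz, and
$$\max_{j,k}\big|W_{jk}-\omega_W(j/n)1_{j=k}\big|=\tilde O(n^{-1/2}),\qquad\|W\|=\tilde O(1).\tag{11}$$

Put $c(l)=n^{-1}\sum_i\cos l\theta_i$, so that $M_{jk}=c(j-k)+c(j+k)$. For a word of length $d$, the entry $W_{jk}$ is a sum over $d$-step paths in $\{\pm1,\dots,\pm n\}$ from $j$ to $\pm k$. A path with increments $l_1,\dots,l_d$ contributes $\prod_ac(l_a)$ times the profile values along it. Grouping equal row indices gives
$$\mathbb E\prod_ac(l_a)=\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{(2n)^d}\sum_{\epsilon\in\{\pm1\}^d}\ \prod_{B\in\pi}1\Big\{\sum_{a\in B}\epsilon_al_a=0\Big\}.$$

If $\epsilon$ is nonconstant on some block, the block constraints and the endpoint constraint are linearly independent. Such terms contribute $O(1/n)$ in total.

The other terms force the path to return to $j$. They form a Riemann sum for (3), with error $O(1/n)$. Each partial sum $l_1+\dots+l_a$ is either identically zero or a nonzero linear form in the free coordinates, so (3) is Lipschitz on $[0,1]$.

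Next consider the $p$-th cumulant of $W_{jk}$. By the product formula for cumulants, it is a sum over $p$ paths and over the partitions $\pi$ of their $pd$ increments that connect all the paths. A block $B$ contributes the joint cumulant of the $c(l_a)$, $a\in B$. This cumulant is $O(n^{1-|B|})$, and it vanishes unless some signed sum of these $l_a$ is zero.

Each increment lies in exactly one block and one path. By connectedness, the $|\pi|+p$ block and endpoint constraints have at most one linear dependence. The $p$-th cumulant is therefore
$$O\big(n^{|\pi|-pd}\,n^{pd-|\pi|-p+1}\big)=O(n^{1-p}).$$
So the central moment of order $2p$ is $O(n^{-p})$, and a union bound gives the first part of (11). The second part follows from $\|W\|^{2p}\le\operatorname{tr}(WW^T)^p$.

By (3), $\omega_{M_w^d}(t)\le(Cd)^d$. The method of moments shows that the spectral measure of $M_w$ at $\mathbf e_j$ converges to a unique measure $\mu_{w,t}$ whenever $j/n\to t\in[0,1]$ and $m/n\to\delta$. These measures are weakly continuous in $t$. Their average $\mu_w=\int\mu_{w,t}\,dt$ has an exponential moment.

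*Step 2: small singular values.* Let $\tilde A$ be $A$ with a column of ones added. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\Gamma=\tilde A\tilde A^T/n$. We claim that
$$\mathbb E\,\frac1m\sum_i\log^2(e+1/\lambda_i)\le C_\delta.\tag{12}$$
The function $\log^2(e+x)$ is concave for $x\ge0$. By Jensen's inequality and exchangeability of the rows, it suffices to bound $\mathbb E\log^2(e+(\Gamma^{-1})_{11})$.

The number $n/(\Gamma^{-1})_{11}$ is the squared distance from the first row to the span of the others. Hence
$$(\Gamma^{-1})_{11}\le n\|\psi\|^2/\psi(\theta_1)^2$$
for every cosine polynomial $\psi$ of degree at most $n$ that vanishes at $\theta_2,\dots,\theta_m$. Here $\|\psi\|^2$ is the mean of $\psi^2$.

Let $\kappa$ be the product of the Fejér kernels of degrees $\lfloor c_\delta ni^{-4/3}\rfloor$, $i\ge1$, each normalized to equal one at zero. For small $c_\delta$, its degree is at most $n-m$. At a point $\phi\in[-\pi,\pi]$, the first $\lfloor c|n\phi|^{3/4}\rfloor$ factors are at most $1/2$. So $0\le\kappa(\phi)\le C\exp(-c'|n\phi|^{3/4})$. Take
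$$\psi(\phi)=\Pi(\phi)\big[\kappa(\phi-\theta_1)+\kappa(\phi+\theta_1)\big],\qquad\Pi(\phi)=\prod_{i\ge2}\frac{\cos\phi-\cos\theta_i}{\cos\theta_1-\cos\theta_i}.$$
The two summands have equal norm, and $\psi(\theta_1)\ge1$. Quadrature at the points $\phi_l=\theta_1+2\pi l/(2n+1)$ gives
$$(\Gamma^{-1})_{11}\le C\sum_{|l|\le n}\Pi(\phi_l)^2e^{-c|l|^{3/4}}.$$

Put $L(x)=\log|\sin(x/2)|$. Then
$$\log|\cos\phi-\cos\theta|=\log2+L(\theta-\phi)+L(\theta+\phi).$$
Moreover, $\int_0^{2\pi}|L(x+y)-L(x)|^pdx\le C_p|y|$ for $p\ge2$.

Thus, given $\theta_1$, $\log|\Pi(\phi_l)|$ is a sum of $m-1$ independent centered variables with $p$-th absolute moments $O(|l|/n)$. By Rosenthal's inequality, its 18th moment is $O(|l|^9)$. Summing over $l$ shows that
$$Z=\max_{l\ne0}|l|^{-2/3}\big|\log|\Pi(\phi_l)|\big|$$
has a bounded 18th moment. Since $(\Gamma^{-1})_{11}\le C\exp(CZ^9)$, we obtain (12).

*Step 3: the projection.* Almost surely $A$ has rank $m$, and $AA^T/n$ differs from $\Gamma$ by a matrix of rank one. By (12) and $\min w>0$, no positive fraction of the nonzero eigenvalues of $M_w$ accumulates at zero.

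Polynomials are dense in $L^4(\mu_w)$, and $\mu_w$ has an atom at zero. We can therefore choose polynomials $p_k$ with $p_k(0)=0$ that tend to $1_{(0,\infty)}$ in $L^4(\mu_w)$. With the inner limit taken in probability,
$$\lim_{k\to\infty}\lim_{n\to\infty}\frac1n\operatorname{tr}\big(P_w-p_k(M_w)\big)^4=0.\tag{13}$$
Together with (11), this proves (a).

For (b), write $w_j=w(j/n)$ and note that
$$w_j\frac{1-(P_w)_{jj}}{(P_w)_{jj}}=\min\Big\{\sum_{i\ne j}w_iy_i^2:\ \mathbf y\in V,\ y_j=1\Big\}.$$
The right side is concave in $w$, and concavity passes to the limit.

Let $\mathbf y$ be the minimizer. Let $\mathbf y'$ be the average of $a_j\mathbf a$ over $\varepsilon n+O(1)$ additional rows $\mathbf a$. Then $\mathbb E\mathbf y'=\mathbf e_j$ and $y'_j\to1$ in probability. For $i\ne j$, $\operatorname{Var}y_i'=(1+o(1))/(\varepsilon n)$.

Given the original rows, the expected cost of $(1-s)\mathbf y+s\mathbf y'$ is therefore $(1-s)^2$ times the cost of $\mathbf y$, plus $s^2\varepsilon^{-1}\int w+o(1)$. By (a), the minimal costs have deterministic limits in measure, so Markov's inequality yields (4). Using $\mathbf y'$ alone, with $\varepsilon=\delta$, gives $b_w\le\delta^{-1}\int w$. ∎

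### B. Proof of Proposition 2

By (12), for each sampling ratio $x\in(0,1)$ the limit
$$\varphi(x)=\lim_{n\to\infty}\frac1n\mathbb E\log\det\Gamma=\int_{(0,\infty)}\log\lambda\ d\mu_1^x(\lambda)$$
exists and is finite. Set $\varphi(0)=0$. We compare the effects of adding rows and adding columns.

*Adding rows.* Let $D_k=\mathbb E\log\det\Gamma$ when there are $k$ rows, and assume $k\le\delta n$. Let $\mathbf r(\theta)$ be the component of the row $(1,\mathbf a(\theta))$ orthogonal to the first $k$ rows, and put $\mathbf u(\theta)=\mathbf r(\theta)/\|\mathbf r(\theta)\|_2$. For fresh independent $\theta,\theta'$, let $X=\langle\mathbf u(\theta),\mathbf u(\theta')\rangle$. Gram–Schmidt orthogonalization gives
$$D_{k+2}-2D_{k+1}+D_k=\mathbb E\log(1-X^2)\le-\mathbb EX^2-\tfrac12\mathbb EX^4.$$

Given the first $k$ rows, the matrix $\mathbb E_\theta[\mathbf u\mathbf u^T]$ has trace one and rank at most $n+1-k$. Its squared Frobenius norm is the conditional mean of $X^2$. Hence $\mathbb EX^2\ge1/(n+1-k)$, which is the Welch bound.

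Next, $\mathbb E_\theta\|\mathbf r\|_2^2\ge(1-\delta)n$ and $\|\mathbf r\|_2^2\le2n+1$. So $\|\mathbf r(\theta)\|_2^2\ge(1-\delta)n/2$ with probability bounded below. Also,
$$\|\mathbf r(\theta)-\mathbf r(\theta')\|_2\le\sqrt2\,n^{3/2}|\theta-\theta'|.$$
It follows that $\mathbb P(X\ge1/2)$ is at least a constant times $1/n$. This is where the continuity of the frequencies matters.

The second difference of $D_k$ is thus at most $-1/(n+1-k)-2c/n$ for some $c=c(\delta)>0$. Put $\varphi_0(x)=-(1-x)\log(1-x)-x$, so that $\varphi_0''=-1/(1-x)$. Then
$$\chi(x)=\varphi(x)-\varphi_0(x)+cx^2$$
is concave on $[0,\delta]$ and vanishes at zero. Hence $s\chi(\delta/s)\ge\chi(\delta)$ for $s>1$.

Define $\Lambda(s)=\delta\log s+s\varphi(\delta/s)-\varphi(\delta)$. The last inequality gives
$$\liminf_{s\downarrow1}\frac{\Lambda(s)}{s-1}\ge-\log(1-\delta)+c\delta^2.\tag{14}$$

*Adding columns.* Suppose that $\ell_1=\delta$ almost everywhere. For $x\le\delta$ and $\eta>0$, monotonicity in the sampling ratio gives
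$$\int\frac\lambda{\lambda+\eta}\,d\mu^x_{1,t}(\lambda)\le\ell_1^x(t)\le\delta$$
for almost every $t$. The left side is continuous in $t$, so it is at most $\delta$ at $t=1$ as well.

Keep $m=\lfloor\delta n\rfloor$ fixed. Let $A_N$ be the matrix with $N$ columns, and let $M_N=A_N^TA_N/N$. For $n<N\le sn$, the determinant lemma gives
$$\frac{\det(\eta nI+A_{N-1}A_{N-1}^T)}{\det(\eta nI+A_NA_N^T)}=1-\Big[M_N\big(M_N+\tfrac{\eta n}NI\big)^{-1}\Big]_{NN}.$$
Whenever $N/n$ converges, the right side has a limit in probability that is at least $1-\delta$. It is also bounded away from zero, by Jensen's inequality and $(M_N)_{NN}\le2$.

Take negative logarithms, sum over $N$, divide by $n$ and take expectations. Letting $n\to\infty$ and then $\eta\downarrow0$ gives $\Lambda(s)\le-(s-1)\log(1-\delta)$. This contradicts (14). ∎

### C. Proof of Lemma 1

*Step 1: construction.* For $W\in\mathcal A$, put $W^\circ=W-\omega_W$. We define *monomials* $u$ and Gaussian variables $z_{W,u}$ recursively, starting from $u=\sigma$.

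A monomial is a product $y(\sigma)\,{:}z_1\cdots z_p{:}$ of one of three types:

- $y=\sigma$ and $p$ is even;
- $y=\sigma^2-\rho$ and $p$ is odd;
- $y=1$ and $p\ge3$ is odd.

Here the $z_i$ have been constructed earlier, and the colons denote the Wick product given $t$ [23].

Given $t$, the variables $z_{W,u}$ are centered, jointly Gaussian and independent of $\sigma$, with
$$\mathbb E[z_{W,u}z_{W',u'}\mid t]=\omega_{W^\circ f(W'^\circ)^T}(t),\qquad f(t)=\mathbb E[uu'\mid t].\tag{15}$$
By induction, $f$ is a profile. The kernel (15) is positive semidefinite, because it is a limit of the positive semidefinite kernels $\sum_iW^\circ_{ji}W'^\circ_{ji}f(i/n)$.

We use the probability space generated by these variables. The involution reverses $\sigma$ and all $z_{W,u}$. Let $\mathcal N$ be the closed span of the products of a profile and a monomial, and let $\mathcal G$ be the closed span of the $z_{W,u}$. By (15), $f(t)z_{W,u}=z_{fW,u}$. The Wiener chaos decomposition, given $t$, now proves (a). Let $H_0$ be the dense subspace of finite linear combinations of these generators.

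*Step 2: graph sums.* Consider a connected multigraph with even degrees, whose edges carry matrices from $\mathcal A$. Its *sum* is $n^{-1}$ times the sum, over injective labelings of the vertices by $\{1,\dots,n\}$, of the product of the corresponding matrix entries.

We claim that the sum is $O(1)$ with high probability. We also claim that it is $\tilde O(n^{-1})$ if two distinct vertices are joined by three edge-disjoint paths.

To prove this, enlarge $\mathcal A$ by allowing perturbations of operator norm $\tilde O(n^{-1/2})$. By (11), the enlarged algebra is closed under taking diagonals. Its elements have bounded diagonal entries and off-diagonal entries $\tilde O(n^{-1/2})$.

We use induction on the number $k$ of vertices, ignoring loops when counting degrees. The case $k=1$ is immediate. If all degrees are at least four, there are at least $2k$ non-loop edges, and the sum is $\tilde O(n^{-1})$.

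Otherwise some vertex has degree two. Summing freely over its label replaces its edges and loops by one matrix product. We then subtract the terms in which this vertex is merged with another one. All resulting graphs are connected, have even degrees, and have fewer vertices. Two vertices joined by three edge-disjoint paths remain distinct and so joined, because neither of them has degree two. This proves the claim.

Only *cactus* graphs, in which every edge lies on exactly one cycle, can therefore contribute in the limit.

*Step 3: lifting to $\mathbb R^n$.* Represent $y(\sigma)\,{:}z_{W_1,u_1}\cdots z_{W_p,u_p}{:}$ by a rooted tree. The root carries $y$, and $p$ directed edges carrying $W_1,\dots,W_p$ lead to the trees of $u_1,\dots,u_p$. The same rule, with $y=1$ and $p=1$, represents $z_{W,u}$.

The *lift* $u^n\in\mathbb R^n$ has as its $j$-th entry a sum over the injective labelings of the tree with root label $j$. Each term is the product of the matrix entries on the edges and the values $y(\sigma_i)$ at the vertices. We extend lifts to linear combinations with profile coefficients. Write $\mathbb E_\sigma$ for expectation given $A$. We show that, in probability,
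$$\mathbb E_\sigma\frac1n\sum_jf(j/n)\prod_{a=1}^ku^n_{a,j}\longrightarrow\mathbb E\Big[f(t)\prod_{a=1}^ku_a\Big].\tag{16}$$

Glue the trees at their roots, and classify the labelings by their coincidences. At a non-root tree vertex, the degree has the same parity as the function $y$. So a quotient graph with nonzero expectation has even degree at every non-root vertex, and hence at the root too. By Step 2, we may assume that it is a cactus.

Take a cycle, and a vertex $\beta$ on it other than the one nearest to the root. Let $B$ consist of $\beta$ and everything hanging from it. Exactly two edges join $B$ to the rest of the graph, and at least one of them points into $B$.

Suppose that only one does. Then all tree vertices in $B$ descend from the head of that edge, so they have distinct labels. Thus $B$ contains no cycle, and it must be a single tree vertex with exactly one child. Such a vertex carries $\sigma^2-\rho$, and the expectation vanishes.

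So both edges point into $\beta$. Every cycle is therefore a double edge directed away from the root.

These double trees can be summed from the leaves upward. The sums $\sum_{i\ne j}W_{ji}W'_{ji}f(i/n)$ are absolutely bounded and converge uniformly to (15). Omitting finitely many further labels changes them by $\tilde O(n^{-1})$. At the root we obtain all pairings of edges that belong to different trees. This is Wick's formula for Wick products, and (16) follows.

The Gaussian variables have bounded conditional variances, so their joint law with $(t,\sigma)$ is determined by its moments. By (16), the lift of a monomial agrees in mean square, up to $o(1)$, with the corresponding polynomial in the lifted Gaussian variables. Consequently, for $a\in H_0$ and continuous $\psi$ of at most quadratic growth,
$$\mathbb E_\sigma\frac1n\sum_j\psi(\sigma_j,a_j^n)\longrightarrow\mathbb E\psi(\sigma,a).\tag{17}$$

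*Step 4: the action of matrices.* For a monomial $u$, consider the difference
$$(Wu^n)_j-W_{jj}u_j^n-(z_{W,u})_j^n.$$
It consists of the terms $W_{ji}u_i^n$, $i\ne j$, in which a non-root vertex of the tree of $u$ has label $j$. Every graph in its mean square therefore has an edge pointing into the root. The argument of Step 3 shows that no such cactus contributes. So the mean square, averaged over $j$, is $\tilde O(n^{-1})$.

Together with (11), this shows that $\mathcal A$ acts on $H_0$, compatibly with lifts, by
$$Wu=\omega_W(t)u+z_{W,u},\qquad Wz_{W',u}=(WW'^\circ)u.\tag{18}$$
The action is well defined, because $\langle Wa,a'\rangle=\langle a,W^Ta'\rangle$ by (16). We let $\mathcal V$ be the closure of $MH_0$.

To pass from polynomials in $M_w$ to $P_w$, we need one more bound. For a single tree $a$, let $\Sigma=\mathbb E_\sigma[a^n(a^n)^T]$. Expand $n^{-1}\sum_{j,k}\Sigma_{jk}^2$ using two independent copies of $\boldsymbol\sigma$.

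Consider a nonzero term with $j\ne k$. Within each copy, the only vertices of odd degree are $j$ and $k$, so they are connected. The combined graph is thus connected and has even degrees. The same is true when $j=k$. Step 2 gives $n^{-1}\operatorname{tr}\Sigma^2=O(1)$.

By Cauchy–Schwarz, for $a\in H_0$ and any symmetric $Y$ that depends only on $A$, with high probability
$$\frac1n\mathbb E_\sigma\|Ya^n\|_2^2\le C_a\Big(\frac1n\operatorname{tr}Y^4\Big)^{1/2}.$$
By (13), the lifts of $p_k(M_w)a$ therefore approximate $P_wa^n$, and $p_k(M_w)a$ converges in $H$. Call the limit $\mathcal P_wa$.

The identities $P_w=P_w^T=P_w^2$ and $P_wM_w=M_w$ pass to the limit. Since $p_k(0)=0$, the operator $\mathcal P_w$ is the orthogonal projection onto $\overline{M_wH_0}=\sqrt w\,\mathcal V$. Part (b) follows from (18), because $\mathcal N\perp\mathcal G$ and $\omega_{p_k(M_w)}\to\ell_w$ in $L^2$.

*Step 5: part (c).* If $q\in\mathcal V$ is admissible, approximate it by $Ma$ with $a\in H_0$. Then $Ma^n\in V$. By (17), the limit of $\mathbb E_\sigma\operatorname{dist}(Ma^n,K_{\boldsymbol\sigma})^2/n$ can be made arbitrarily small.

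Otherwise, (8) gives $h\in\mathcal V^\perp$ with $J(h)<0$. Take $a\in H_0$ close to $h$, so that $\|\mathcal P_1a\|$ is small. The vector $\mathbf h=(I-P_1)a^n$ lies in $\ker A$. For $A$ in an event of high probability, it satisfies
$$\mathbb E_\sigma J_{\boldsymbol\sigma}(\mathbf h)\le-cn,\qquad\mathbb E_\sigma\|\mathbf h\|_2^2\le Cn.$$
Put $X=\operatorname{dist}(K_{\boldsymbol\sigma},V)/\sqrt n\in[0,1]$. Since $-J_{\boldsymbol\sigma}(\mathbf h)\le\sqrt n\,X\|\mathbf h\|_2$, we get $\mathbb P_\sigma(X\ge c')\ge c'$ for some $c'>0$.

By concentration in Hamming distance, $\boldsymbol\sigma$ is with high probability within $n^{2/3}$ coordinate changes of that event. Such changes alter $X$ by at most $2n^{-1/6}$. ∎

### D. Proof of Lemma 2

Let $u$ be the $\mathcal N$-component of $q$, and put $\psi=\sqrt w\,u/(\ell_w+\varepsilon)\in\mathcal N$. Since $\sqrt w\,q$ lies in the range of $\mathcal P_w$,
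$$\|\sqrt w\,q\|^2\ge2\langle\sqrt w\,q,\psi\rangle-\langle\psi,\mathcal P_w\psi\rangle\ge\int\frac{wU_q}{\ell_w+\varepsilon}.$$
The left side equals $\int w(U_q+v_q)$. Letting $\varepsilon\downarrow0$ gives the first inequality.

For the second, note that $h/\sqrt w$ lies in the range of $I-\mathcal P_w$. The same argument applies with $1/w$ and $1-\ell_w$ in place of $w$ and $\ell_w$. ∎

### E. Proof of Lemma 3

The measurable functions $v:[0,1]\to[0,\bar v]$ form a weakly compact convex subset of $L^2$. The functional $\int(wv-b_wU_\rho(v))$ is concave and weakly upper semicontinuous in $v$. It is convex in $w$ by Proposition 1(b). Its maximum over $v$ is $\int wG_\rho(\ell_w)$. Fan's minimax theorem [24] allows us to exchange $\max_v$ and $\inf_w$, which gives (9).

For the second assertion, let $\varepsilon=\delta'-\delta$. For small $s>0$, put
$$r=\frac{2s^2}{\varepsilon\bar v},\qquad\tilde v=(1-r)v+\frac{r\bar v}2.$$
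Convexity and $\rho\le U_\rho\le1$ give $U_\rho(\tilde v)\le(1+r/\rho)U_\rho(v)$. Since $\tilde v\le(1-r/2)\bar v$, continuity provides $\rho'>\rho$ for which $U_{\rho'}(\tilde v)$ is defined and at most $(1+2r/\rho)U_\rho(v)$. By (4) and (9),
$$\int b_w^{\delta'}U_{\rho'}(\tilde v)\le(1-s)^2\Big(1+\frac{2r}\rho\Big)\int wv+\frac{r\bar v}2\int w.$$
Because $r=O(s^2)$, the coefficient of $\int wv$ is at most $1-r$ for small $s$. The right side is then at most $\int w\tilde v$. ∎

### F. Proof of Lemma 4

*Step 1: a uniform approximation.* Let $\boldsymbol\sigma'$ have density $\rho'$ and support $S'$. Using only the first $\lfloor\delta'n\rfloor$ rows, choose $\mathbf q\in K_{\boldsymbol\sigma'}$ and $\mathbf r_0$ such that $\mathbf q-\mathbf r_0\in V$ and $\|\mathbf r_0\|_2/\sqrt n\to0$ in probability.

From the remaining rows, form disjoint batches of sizes $m_i=\lfloor(\delta-\delta')2^{-i-1}n\rfloor$ for $1\le i\le\lceil\log_2\log_2n\rceil$. Fix $\beta>0$. At step $i$, put
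$$\mathbf y_i=\mathbf r_{i-1}-\frac1{m_i}\sum_{\mathbf a\text{ in batch }i}\langle\mathbf a,\mathbf r_{i-1}\rangle\,\mathbf a.$$
Let $\mathbf r_i$ keep the entries of $\mathbf y_i$ that exceed $\beta2^{-i}$ in magnitude, and write $\eta_i=\|\mathbf r_i\|_2/\sqrt n$.

The rows are isotropic, and their entries are bounded by $\sqrt2$. So, given the past, each entry of $\mathbf y_i$ is an average of independent centered variables. Its fourth moment is at most
$$C\|\mathbf r_{i-1}\|_2^4\,(m_i^{-2}+nm_i^{-3})\le C'8^i\eta_{i-1}^4.$$
By Markov's inequality, with probability at least $1-\beta$ we have $\eta_i\le C_\beta8^i\eta_{i-1}^2$ at every step.

On this event, each of the numbers $C_\beta8^{i+2}\eta_i$ is at most the square of the preceding one. Since $\eta_0\to0$, the last residual has supremum norm $o(1)$. The discarded parts $\mathbf y_i-\mathbf r_i$ have supremum norms that sum to at most $\beta$. Thus $\mathbf q$ is within $2\beta$ of $V$ in the supremum norm, with probability at least $1-\beta-o(1)$.

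Since $J_{\boldsymbol\sigma'}(\mathbf h)\ge\langle\mathbf q,\mathbf h\rangle$ and $\beta$ is arbitrary, the variable
$$X=\sup\{-J_{\boldsymbol\sigma'}(\mathbf h):\ \mathbf h\in\ker A,\ \|\mathbf h\|_1\le1\}\in[0,1]$$
satisfies $\mathbb EX\to0$.

*Step 2: thinning.* Obtain $\boldsymbol\sigma$ by deleting each element of $S'$ independently with probability $p=1-\rho/\rho'$. Given $\boldsymbol\sigma$, each site outside $S$ belongs to $S'$ with probability $\gamma=(\rho'-\rho)/(1-\rho)$, and then has a symmetric sign. Averaging over these sites gives
$$J_{\boldsymbol\sigma}(\mathbf h)\ge\gamma\|\mathbf h_{S^c}\|_1-\mathbb E[X\mid A,\boldsymbol\sigma]\,\|\mathbf h\|_1\qquad(\mathbf h\in\ker A).\tag{19}$$

It remains to bound $\|\mathbf h_{S^c}\|_1$ from below. Fix $0<a\le p/4$, and let
$$\mathcal H=\{\mathbf h\in\ker A:\ \|\mathbf h\|_1\le1,\ \|\mathbf h_{S'^c}\|_1\le a\}.$$
This set depends only on $A$ and $S'$. Let $\zeta_j$ be the deletion indicators. Symmetrization and the contraction principle [25] give
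$$\mathbb E\sup_{\mathbf h\in\mathcal H}\sum_{j\in S'}(p-\zeta_j)|h_j|\le2\,\mathbb E\sup_{\mathbf h\in\mathcal H}\langle\boldsymbol\sigma',\mathbf h\rangle\le2(a+\mathbb EX).$$

The supremum on the left is nonnegative. If some $\mathbf h\in\ker A$ has $\|\mathbf h\|_1=1$ and $\|\mathbf h_{S^c}\|_1\le a$, this supremum is at least $p(1-a)-a\ge p/2$. That event therefore has probability at most $4a/p+o(1)$.

Outside it, (19) gives (7) with $c=\gamma a/2$, apart from a further event of vanishing probability. Since $a$ can be arbitrarily small, the lemma follows. ∎
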